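# Safety-Critical Control of Nonholonomic Vehicles among Any Number of Disjoint, Slower, Maneuvering Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a planar unicycle with a bounded turning rate that moves among translating convex obstacles. The obstacles are slower than the vehicle, have bounded accelerations, and remain disjoint after inflation by the safety distance. We assign one barrier function to each obstacle and prove that, under an explicit turning-rate condition, at most one of them is critical at any time. The intersection of the safe sets can therefore be made forward invariant. It contains every state whose velocity avoids all velocity obstacles. The condition depends neither on the number of obstacles nor on the gaps between them. At constant vehicle speed, it is within a factor of 7 of what any controller needs for the same guarantee. For a single obstacle, we also find the exact turning rate needed to stay outside the velocity obstacle at constant speed.

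## I. Introduction

A vehicle that cannot stop must avoid collisions by steering. With one obstacle, the question is whether it can turn fast enough. With several, a second question arises, because a turn away from one obstacle may be a turn toward another.

Control barrier functions (CBFs) [2] express safety as forward invariance of a set, and velocity obstacles (VOs) [3] provide natural candidate sets in dynamic environments. Turning-rate conditions for VO-based avoidance of one obstacle are derived in [4], [5]. Haraldsen, Wiig, Ames and Pettersen [1] combine the two concepts for a unicycle with variable, positive speed. Their main theorem concerns one obstacle. With several obstacles, it gives safety only if the individual maneuvers happen to be compatible.

Later work develops other barriers in the velocity space [6]–[9]. The validity results of [7], [9] treat one obstacle constraint at a time. In [8], maneuvering obstacles are admitted, and the constraints are softened to recover feasibility in dense environments. General tools exist for composing constraints [10] and checking their compatibility [11], but they do not give a turning rate that suffices for all obstacle configurations. The method of [12] handles many unpredictable obstacles once a velocity outside all of their enlarged VOs is available. Global guarantees among moving and deforming obstacles are proved in [13] for a robot that selects its velocity freely, and boundary following by a unicycle is analyzed in [14] for one such obstacle.

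We remove the compatibility hypothesis of [1]. Consider a vehicle with constant speed $v$, and disjoint discs of radius at least $R$, speed at most $v_o<v$ and acceleration at most $a_o$. Our main result, Theorem 1, gives safety among any number of them whenever the maximum turning rate satisfies

$$
r_{\max}\ \ge\ \frac{(v+v_o)^2}{vR}+\frac{3a_o}{\min\{\sqrt{v^2-v_o^2},\,4v/5\}} .
$$

The theorem also covers variable speed and convex shapes, and the controller does not measure obstacle accelerations. Theorem 2 shows that both terms are necessary up to constants and that disjointness cannot be dropped. To our knowledge, this is the first such guarantee that is independent of both the number and the spacing of the obstacles. As in [1], the guarantee concerns safety and not arrival at a target.

Several ingredients are known. Barriers built from evasive turns appear in [15], [16], and switching to an evasive input on the boundary of a safe set is standard in reachability analysis [17]. The first term above is the rate needed to circle a moving disc, cf. [14, Lemma 1]. Bounding the closing speed of a gap by its future positivity is the idea behind Glaeser's inequality [18]. The new step is Lemma 4, which shows that two obstacles cannot be critical together.

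Section II collects preliminaries. Section III states the problem and treats a single obstacle. Section IV constructs the controller and proves its safety. Section V gives the converse results, and Section VI concludes.

## II. Mathematical Framework

Inputs are measurable, and differential equations hold almost everywhere. We write $\mathbb B$ for the closed unit disc and $[x]_+=\max\{x,0\}$. The vectors $\mathbf n$, $\mathbf m$ and $\boldsymbol\nu$ always have unit length.

**Definition 1.** A controller renders a set of joint vehicle and obstacle states *forward invariant* if, for all admissible obstacle motions, every closed-loop trajectory starting in the set remains in it.

We use two standard facts about a nonempty compact convex set $\mathcal C$. First, $\operatorname{dist}(\cdot,\mathcal C)$ is continuously differentiable outside $\mathcal C$, with a gradient of unit length. Second,

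$$
\mathbf n^\top\mathbf q-\max_{\mathbf y\in\mathcal C}\mathbf n^\top\mathbf y\ \le\ \operatorname{dist}(\mathbf q,\mathcal C),\tag{1}
$$

with equality when $\mathbf q\notin\mathcal C$ and $\mathbf n$ is the gradient at $\mathbf q$.

## III. Problem and Motivation

The vehicle model is that of [1]:

$$
\dot{\mathbf p}=\mathbf v=v\mathbf e,\quad \mathbf e=[\cos\psi,\sin\psi]^\top,\quad \dot\psi=r,\quad \dot v=a,\tag{2}
$$

with $|r|\le r_{\max}$ and $|a|\le a_{\max}$. Here $r_{\max}>0$, and $a_{\max}=0$ describes constant speed.

There are finitely many obstacles. Obstacle $i$ occupies

$$
\mathcal O_i(t)=\mathbf p_i(t)+\mathcal C_i+R\,\mathbb B ,
$$

where $\mathcal C_i$ is nonempty, compact and convex, and $R>0$. Every convex body inflated by the safety distance $R$ has this form, as does every disc of radius at least $R$.

**Assumption 1.** The velocities $\mathbf v_i=\dot{\mathbf p}_i$ are Lipschitz continuous, with $\|\mathbf v_i\|\le v_o$ and $\|\dot{\mathbf v}_i\|\le a_o$.

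**Assumption 2.** The vehicle speed stays in $[v_{\min},v_{\max}]$, where $v_{\min}>v_o$.

**Assumption 3.** The sets $\mathcal O_i(t)$ are pairwise disjoint for all $t\ge t_0$.

No lower bound on the gaps is imposed.

### A. Control Objectives

The clearance to obstacle $i$ is $d_i=\operatorname{dist}(\mathbf p,\mathbf p_i+\mathcal C_i)-R$. The objective is to keep $d_i\ge0$ for all $i$ and all $t\ge t_0$, while following a nominal controller whenever no obstacle requires action. The vehicle knows the shapes, positions and velocities of nearby obstacles.

### B. The Velocity Obstacle

For a direction $\mathbf n$, define

$$
s_i(\mathbf n)=\mathbf n^\top\mathbf p-\max_{\mathbf y\in\mathcal O_i}\mathbf n^\top\mathbf y,\qquad
c_i(\mathbf n)=\frac{\mathbf n^\top(\mathbf v_i-\mathbf v)}{v}.
$$

Thus $s_i(\mathbf n)$ is the signed distance to a supporting line, and $\dot s_i=-vc_i$ for fixed $\mathbf n$. By (1), $s_i(\mathbf n)\le d_i$. Where $d_i>-R$, the gradient $\boldsymbol\nu_i$ of $d_i$ satisfies

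$$
d_i=s_i(\boldsymbol\nu_i),\qquad \dot d_i=-vc_i(\boldsymbol\nu_i).\tag{3}
$$

We call a state *VO-free* for obstacle $i$ if the *relative ray* $\{\mathbf p+\tau(\mathbf v-\mathbf v_i):\tau\ge0\}$ misses the interior of $\mathcal O_i$.

**Lemma 1.** *A state is VO-free for obstacle $i$ if and only if $s_i(\mathbf n)\ge0$ and $c_i(\mathbf n)\le0$ for some $\mathbf n$. If the relative ray misses $\mathcal O_i$ altogether, $\mathbf n$ can be chosen with $s_i(\mathbf n)>0$.*

*Proof.* The two inequalities say that the supporting line separates the ray from $\mathcal O_i$. Both claims follow from the separation theorems for convex sets. ∎

In [1], the obstacle is a disc with speed $v_i\le v_{\max,i}$ and heading $\psi_i$, where $|\dot v_i|\le a_{\max,i}$ and $|\dot\psi_i|\le r_{\max,i}$. Theorem 2 of [1] asserts invariance of the intersection of a speed set and a VO-based heading set, provided that $v_{\max}\ge v_{\max,i}+\kappa_{\min}$ and

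$$
a_{\max}\ge a_{\max,i},\qquad r_{\max}\ge r_{\max,i}+\frac{a_{\max,i}+a_{\max}}{\kappa_{\min}} .\tag{4}
$$

**Remark 1.** That speed set includes states with $v<v_i$, and there the assertion, as stated in the arXiv version, can fail. The speed barrier is $h_v=v-v_i\max_\pm|\sin\varphi^\pm|-\kappa_{\min}$. Here $\varphi^\pm=\pi-\psi_i+\psi^\pm_{\rm cc}$, and $\psi_{\rm cc}^\pm$ are the directions of the edges of the collision cone.

Take $v_i\equiv1$, $\dot\psi_i\equiv-1$, $\kappa_{\min}=0.1$, $v_{\max}=2$, $a_{\max}=0.5$, $r_{\max}=6$ and zero angular margin, so that the hypotheses hold. Let the obstacle be distant, with $\varphi^+=\pi/6$ and $v=0.6$, and let $\mathbf v$ lie on the $+$ edge of the VO. Both barriers vanish and $\dot\psi_{\rm cc}^+=0$. Hence $\dot h_v=a-\sqrt3/2<0$ for every admissible input. For this reason we require an actual speed advantage.

With such an advantage, (4) can be weakened to a bound that is exact at constant speed.

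**Proposition 1.** *Consider one obstacle as in [1], with $v_i<v$ at all times. A controller that measures $\dot{\mathbf v}_i$ can keep any VO-free state VO-free if, at all times,*

$$
r_{\max}^2\ \ge\ \Big(\frac{v_i}{v}\,r_{\max,i}\Big)^2+\frac{(a_{\max,i}+a_{\max}v_i/v)^2}{v^2-v_i^2}.\tag{5}
$$

*If $a_{\max}=0$ and $0<v_{\max,i}<v$, then (5) with $v_i=v_{\max,i}$ is also necessary for this to be possible against all admissible obstacle motions.*

*Proof.* Fix the direction $\mathbf n$ given by Lemma 1 at $t_0$. Let $\mu_i=v_i/v$, $\varphi=\psi_i-\angle\mathbf n$ and $\Gamma=\arccos(\mu_i\cos\varphi)$. Then $c_i(\mathbf n)\le0$ exactly when $|\psi-\angle\mathbf n|\le\Gamma$, with the angle taken in $(-\pi,\pi]$. By the Cauchy–Schwarz inequality,

$$
|\dot\Gamma|=\frac{|\dot\mu_i\cos\varphi-\mu_i\dot\psi_i\sin\varphi|}{\sqrt{(1-\mu_i^2)\cos^2\varphi+\sin^2\varphi}}
\le\sqrt{\frac{\dot\mu_i^2}{1-\mu_i^2}+\mu_i^2\dot\psi_i^2}.
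$$

Since $\dot\mu_i=(\dot v_i-\mu_i a)/v$, condition (5) gives $|\dot\Gamma|\le r_{\max}$. The vehicle can therefore hold $(\psi-\angle\mathbf n)/\Gamma$ constant. Then $c_i(\mathbf n)\le0$ persists and $s_i(\mathbf n)$ does not decrease.

Conversely, suppose that (5) fails at $v_i=v_{\max,i}$. Take $v_i$ slightly smaller, extreme obstacle inputs, and $\varphi$ attaining equality above, with signs such that $\dot\Gamma<-r_{\max}$. Start with $s_i(\mathbf n)=c_i(\mathbf n)=0$ and with the relative ray grazing the disc at a positive distance. Under every input, $c_i(\mathbf n)>0$ and $s_i(\mathbf n)<0$ immediately afterwards, so the ray cuts the disc. ∎

When $v\ge v_i+\kappa_{\min}$, we have $\sqrt{v^2-v_i^2}\ge\kappa_{\min}$, so (4) implies (5). With several obstacles, however, the VOs may cover all headings. We therefore use larger safe sets.

## IV. Safety-Critical Control among Many Obstacles

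Throughout this section, Assumptions 1–3 hold. Set

$$
\mu=\frac{v_o}{v_{\min}},\quad \sigma=\min\Big\{\sqrt{1-\mu^2},\frac45\Big\},\quad k=\frac{r_{\max}}{v_{\max}},\quad \beta=\frac{a_o}{v_{\min}^2},\quad \alpha=\beta+\frac{\mu a_{\max}}{v_{\min}^2}.
$$

We impose the condition

$$
\frac{r_{\max}}{v_{\max}}\ \ge\ \frac{(1+\mu)^2}{R}+\frac{3a_o+\mu a_{\max}}{\sigma v_{\min}^2},\tag{6}
$$

which reads $k\ge(1+\mu)^2/R+(\alpha+2\beta)/\sigma$.

### A. Nominal Control Laws

The acceleration $a$ and the nominal turning rate $r_{\rm d}$ are arbitrary, subject to the input bounds and Assumption 2. They may be open-loop signals or feedback laws for which solutions exist. Only the turning rate is ever overridden.

### B. Barrier Functions

Fix an obstacle $i$ and a direction $\mathbf n$, and let

$$
\theta=\arccos(-\mathbf n^\top\mathbf e),\qquad z=\mathbf n^\top\mathbf v_i/v\in[-\mu,\mu].
$$

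Then $c_i(\mathbf n)=\cos\theta+z$. Moreover, $\dot z=(\mathbf n^\top\dot{\mathbf v}_i-za)/v$, so $z$ changes by at most $\alpha$ per unit of distance traveled. Define

$$
f(\xi)=\cos(\theta+k\xi)+\min\{z+\alpha\xi,\mu\},\qquad
\Phi_i(\mathbf n)=\int_0^{(\pi-\theta)/k}[f(\xi)]_+\,d\xi .
$$

The quantity $\Phi_i(\mathbf n)$ bounds the distance lost to the supporting line while the vehicle turns toward $\mathbf n$. Our barrier function is

$$
h_i=\max_{\mathbf n}\,\big(s_i(\mathbf n)-\Phi_i(\mathbf n)\big),\tag{7}
$$

which is continuous in the state.

Let $\bar\theta=\arccos(-\mu)$. The function $f$ is positive while $\theta+k\xi<\pi-\bar\theta$. It is nonincreasing while $\theta+k\xi\in[\pi-\bar\theta,\bar\theta]$, because the sine is at least $\sigma$ there and $k\sigma\ge\alpha$. Beyond $\bar\theta$ it is nonpositive. Two properties follow.

- **(P1)** If $c_i(\mathbf n)\le0$, then $\Phi_i(\mathbf n)=0$.
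- **(P2)** If $c_i(\mathbf n)\ge0$, there is $\ell\ge0$ with $\theta+k\ell\le\bar\theta$ and
$$\Phi_i(\mathbf n)\le\int_0^\ell\big(\cos(\theta+k\xi)+z+\alpha\xi\big)\,d\xi .$$

Also, $0\le\Phi_i\le k^{-1}\int_0^\pi(1+\cos\xi)\,d\xi=\pi/k$. Together with (3) and Lemma 1, this gives two more.

- **(P3)** We have $h_i\le d_i$. Where $d_i>-R$, we have $h_i\ge d_i-\pi/k$, and $h_i=d_i$ if $\dot d_i\ge0$.
- **(P4)** If the state is VO-free for $i$, then $h_i\ge0$. If the relative ray misses $\mathcal O_i$, then $h_i>0$.

### C. Obstacle Avoidance

Call obstacle $i$ *critical* if $h_i=0$ and $\dot d_i\le0$. A *turn for obstacle $i$* selects a maximizer $\mathbf n$ of (7) when it starts. It then applies the constant input $r=\pm r_{\max}$ that initially rotates $\mathbf e$ toward $\mathbf n$. Either sign is allowed if $\mathbf e=\pm\mathbf n$.

Fix any $T$ with $0<T\le\arccos(\mu)/r_{\max}$. The steering law has three rules.

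- **(S1)** If an obstacle is critical and no turn for it is in progress, a turn for it starts and replaces any other turn.
- **(S2)** A turn started at $t'$ is in progress on $[t',t'+T)$, unless it is replaced.
- **(S3)** When no turn is in progress, $r=r_{\rm d}$.

**Lemma 2.** *During a turn for obstacle $i$ started at $t'$, we have $h_i(t)\ge h_i(t')$.*

*Proof.* Keep the selected $\mathbf n$ fixed, and let $\theta$, $z$ and $f$ refer to time $t'$. Let $\xi(t)$ be the distance traveled since $t'$, and put $\vartheta(t)=\theta+r_{\max}(t-t')$. Then

$$
-\mathbf n^\top\mathbf e(t)=\cos\vartheta(t),\qquad \vartheta(t)\ge\theta+k\xi(t),\qquad z(t)\le\min\{z+\alpha\xi(t),\mu\}.
$$

While $\vartheta\le\pi$, these relations give $c_i(\mathbf n)\le f(\xi(t))$. They also show that the integrand defining $\Phi_i(\mathbf n)$ at time $t$ is at most $[f(\xi(t)+\cdot)]_+$. Hence

$$
s_i(t)\ge s_i(t')-\int_0^{\xi(t)}[f]_+,\qquad \Phi_i(t)\le\int_{\xi(t)}^{(\pi-\theta)/k}[f]_+ ,
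$$

and so $s_i(t)-\Phi_i(t)\ge h_i(t')$.

If $\vartheta$ passes $\pi$, the choice of $T$ ensures $\cos\vartheta\le-\mu$ for the rest of the turn. Then $c_i(\mathbf n)\le0$, so $\Phi_i(\mathbf n)=0$ and $s_i(\mathbf n)$ does not decrease. ∎

### D. Compatibility

We must show that (S1) never receives two requests. The following estimate relates a change of heading to a change of the relative velocity direction.

**Lemma 3.** *Let $\|\mathbf b\|\le\mu$, $\mathbf w=\mathbf e-\mathbf b$ and $\mathbf m^\top\mathbf w>0$. Put*

$$
\theta=\arccos(\mathbf m^\top\mathbf e),\qquad\phi=\arccos(\mathbf m^\top\mathbf b),\qquad\chi=\arcsin\frac{\mathbf m^\top\mathbf w}{\|\mathbf w\|}.
$$

*Then both $I=\int_\theta^\phi(\cos\xi-\cos\phi)\,d\xi$ and $\frac\sigma2(\phi-\theta)^2$ are at most $(1+\mu)^2(1-\cos\chi)$.*

*Proof.* Choose coordinates with $\mathbf m=[1,0]^\top$ and $\mathbf e=[\cos\theta,\sin\theta]^\top$. Replacing the second coordinate of $\mathbf b$ by minus its absolute value preserves $\theta$ and $\phi$ and does not increase $\chi$. So assume that this coordinate is nonpositive.

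For $\xi\in[\theta,\phi]$, let $\mathbf e(\xi)=[\cos\xi,\sin\xi]^\top$ and $\mathbf w(\xi)=\mathbf e(\xi)-\mathbf b$. This vector lies in the closed first quadrant, so we may write

$$
\mathbf w(\xi)=\|\mathbf w(\xi)\|\,[\sin\chi(\xi),\cos\chi(\xi)]^\top,\qquad\chi(\theta)=\chi,\quad\chi(\phi)=0.
$$

Since $\|\mathbf w(\xi)\|\le1+\|\mathbf b\|$,

$$
-\chi'(\xi)=\frac{\mathbf w(\xi)^\top\mathbf e(\xi)}{\|\mathbf w(\xi)\|^2}
=\frac12+\frac{1-\|\mathbf b\|^2}{2\|\mathbf w(\xi)\|^2}\ge\frac1{1+\|\mathbf b\|}\ge\frac1{1+\mu}.
$$

Consequently, $\phi-\theta\le(1+\mu)\chi$ and

$$
I=\int_\theta^\phi\|\mathbf w(\xi)\|\sin\chi(\xi)\,d\xi\le(1+\mu)^2(1-\cos\chi).
$$

Finally, $\frac\sigma2\chi^2\le\frac25\chi^2\le\frac4{\pi^2}\chi^2\le1-\cos\chi$ for $\chi\in[0,\pi/2]$. ∎

**Lemma 4.** *Under (6), no two obstacles are critical at the same time.*

*Proof.* Suppose that obstacles 1 and 2 are critical at time $t$. Then $d_i\ge0$ and

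$$
s_i(\mathbf n)\le\Phi_i(\mathbf n)\qquad\text{for all }\mathbf n,\quad i=1,2.\tag{8}
$$

We first obtain one separating direction from the future disjointness of the obstacles. We then show that (8) cannot hold in that direction.

*A separating direction.* Let $\mathbf Q=\mathbf p_2-\mathbf p_1$ and $\mathbf V=(\mathbf v_2-\mathbf v_1)/v$, both evaluated at $t$. At time $t+\ell/v$, the vector $\mathbf p_2-\mathbf p_1$ is within $\beta\ell^2$ of $\mathbf Q+\ell\mathbf V$. Assumption 3 therefore gives

$$
F(\ell):=\operatorname{dist}(\mathbf Q+\ell\mathbf V,\ \mathcal C_1-\mathcal C_2)+\beta\ell^2>2R,\qquad\ell\ge0 .
$$

By (6), $k\ge1/R+3\beta$, so $k^2\ge12\beta/R$. Thus $\beta\ell^2<R$ on $[0,\pi/k]$, and the distance in $F$ is positive and differentiable there.

Let $\ell^*$ minimize $F$ on this interval, and let $\mathbf m$ be the gradient of the distance at $\mathbf Q+\ell^*\mathbf V$. The convex function

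$$
G(\ell)=\mathbf m^\top(\mathbf Q+\ell\mathbf V)-\max_{\mathbf y\in\mathcal C_1-\mathcal C_2}\mathbf m^\top\mathbf y+\beta\ell^2
$$

has the same value and slope as $F$ at $\ell^*$. It is therefore also minimized at $\ell^*$, and $G>2R$ on $[0,\pi/k]$.

From now on, evaluate $s_1,c_1,\Phi_1$ at $\mathbf m$, and $s_2,c_2,\Phi_2$ at $-\mathbf m$. The inequality $G>2R$ becomes

$$
s_1+s_2>(c_1+c_2)\ell-\beta\ell^2\qquad\text{for all }\ell\in[0,\pi/k].\tag{9}
$$

Up to exchanging the obstacles, there are three cases.

*Case 1: $c_1\le0$ and $c_2\le0$.* By (8) and (P1), $s_1,s_2\le0$. This contradicts (9) at $\ell=0$.

*Case 2: $c_1\ge0$ and $c_2\ge0$.* The angles $\theta_1,\theta_2$ of the two obstacles satisfy $\cos\theta_1=-\cos\theta_2$ and $\cos\theta_i\ge-\mu$. Both therefore lie in $[\pi-\bar\theta,\bar\theta]$. By (8), (P2) and $k\sigma-\alpha\ge2\beta$, there are $\ell_i\in[0,\pi/k]$ with

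$$
s_i\le c_i\ell_i-\tfrac12(k\sigma-\alpha)\ell_i^2\le c_i\ell_i-\beta\ell_i^2 .
$$

Adding these inequalities contradicts (9) at $\ell=\max\{\ell_1,\ell_2\}$.

*Case 3: $c_1<0<c_2$.* Put $\mathbf b=\mathbf v_1/v$ and $\mathbf w=\mathbf e-\mathbf b$. Then $\mathbf m^\top\mathbf w=-c_1>0$. Let $\theta,\phi,\chi,I$ be as in Lemma 3, and put $\eta=\phi-\theta>0$. We bound $s_1$ and $s_2$ in turn.

There is a point $\mathbf y\in\partial\mathcal O_1$ on the relative ray whose outward normal $\boldsymbol\nu$ satisfies $\boldsymbol\nu^\top\mathbf w\le0$. If $d_1=0$, take $\mathbf y=\mathbf p$ and use $\dot d_1\le0$. If $d_1>0$, the ray meets $\mathcal O_1$ by (P4), and we take its first point of contact.

The angle between $\mathbf m$ and $\mathbf w$ is $\pi/2-\chi$, and the angle between $\boldsymbol\nu$ and $\mathbf w$ is at least $\pi/2$. Hence $\mathbf m^\top\boldsymbol\nu\le\cos\chi$. Since $\mathbf y-R\boldsymbol\nu+R\mathbf m\in\mathcal O_1$ and $\mathbf m^\top\mathbf p\le\mathbf m^\top\mathbf y$, we obtain

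$$
s_1\le-R(1-\cos\chi).\tag{10}
$$

For obstacle 2 and the direction $-\mathbf m$, the angle in (P2) is $\theta$, and $z=c_1+c_2-\cos\phi$. By (8) and (P2), there is $\ell\ge0$ with $\theta+k\ell\le\bar\theta$ and

$$
s_2\le(c_1+c_2)\ell-\beta\ell^2+J,\tag{11}
$$

where

$$
J=\int_0^\ell\big(\cos(\theta+k\xi)-\cos\phi\big)\,d\xi+\tfrac12(\alpha+2\beta)\ell^2 .
$$

Let $\lambda=(\alpha+2\beta)/(k\sigma)$. Condition (6) says that $k(1-\lambda)\ge(1+\mu)^2/R$, so $0\le\lambda<1$. Since $|\cos\phi|\le\mu$, we have $\cos\xi-\cos\phi\le-\sigma(\xi-\phi)$ on $[\phi,\bar\theta]$. Therefore

$$
kJ\le I+\frac\sigma2\Big(\lambda(k\ell)^2-[k\ell-\eta]_+^2\Big)
\le I+\frac{\lambda}{1-\lambda}\,\frac{\sigma\eta^2}{2}
\le\frac{(1+\mu)^2(1-\cos\chi)}{1-\lambda}.
$$

The second inequality maximizes over $k\ell\ge0$, the maximum being attained at $\eta/(1-\lambda)$. The third is Lemma 3. It follows that $J\le R(1-\cos\chi)$. Adding (10) and (11) now contradicts (9). ∎

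### E. Safety Guarantees

Let $\mathcal S$ be the set of joint states at which $h_i\ge0$ for every $i$.

**Theorem 1.** *Consider the vehicle (2) and any finite number of obstacles. Let Assumptions 1–3 and condition (6) hold. For any nominal inputs as in Section IV-A and any initial state in $\mathcal S$, the law (S1)–(S3) is well defined for all $t\ge t_0$ and switches finitely often on bounded intervals. It renders $\mathcal S$ forward invariant, so that*

$$
d_i(t)\ge0\qquad\text{for all } i \text{ and all } t\ge t_0 .
$$

*The set $\mathcal S$ contains every state at which each obstacle is either VO-free or at a clearance of at least $\pi v_{\max}/r_{\max}$. A turn starts only for an obstacle that is within this clearance and is met by its relative ray.*

*Proof.* The last two statements follow from (P3) and (P4).

Along any trajectory, the times at which obstacle $i$ is critical form a closed set, because $h_i$ is continuous and $\dot d_i$ is continuous where $d_i>-R$. By Lemma 4, these finitely many sets are pairwise disjoint. Hence (S1) is unambiguous, and every turn and every nominal phase has positive duration.

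Next, suppose that $h_i(t_1)\ge0$ and that obstacle $i$ is not critical on $[t_1,t_2)$. We claim that $h_i\ge0$ on $[t_1,t_2]$. Otherwise, let $t^*<t_2$ be the infimum of the times after $t_1$ at which $h_i<0$. Then $h_i(t^*)=0$, so $\dot d_i(t^*)>0$. By (P3), $h_i=d_i$ is increasing near $t^*$, a contradiction.

No obstacle is critical during a nominal phase. During a turn for obstacle $i$, no other obstacle is critical, and $h_i\ge0$ by Lemma 2. By induction, the state remains in $\mathcal S$ through every phase.

It remains to exclude an accumulation of switching times at a finite time $t^*$. In that event, infinitely many turns would start before $t^*$. All but finitely many would be shorter than $T$, and so would be replaced by a turn for a different obstacle. Two distinct obstacles would then each be critical along a sequence of times tending to $t^*$. The state has a limit at $t^*$, since the inputs are bounded. Both obstacles would be critical at $t^*$, contradicting Lemma 4. ∎

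**Remark 2.** The second scenario in [1] has discs of radius at least $10$ m, moving at $0.525$ m/s and turning at $0.00875$ rad/s. For a vehicle holding $0.7$ m/s, condition (6) is satisfied with $r_{\max}=0.25$ rad/s, half of the rate available there. This covers any number of such discs, however closely they pass one another without touching.

## V. Necessity of the Conditions

We now examine how much of (6) and Assumption 3 is needed. In parts (a)–(c) below, the obstacle motions are fixed in advance, so even knowledge of the future would not help the vehicle.

A *pairwise safe-set rule* assigns to each obstacle shape a closed set of states $(\mathbf p,\psi,\mathbf p_i,\mathbf v_i)$ that contains all VO-free states and no state with $d_i<0$. The rule is *composable* if, for all admissible motions of one or two obstacles and every initial state in the intersection of their sets, some input keeps the state in that intersection. By Theorem 1, the rule $\{h_i\ge0\}$ is composable under (6).

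**Theorem 2.** *Let the vehicle speed $v$ be constant, with $0<v_o<v$ and $a_o>0$.*

*(a) If $r_{\max}<v/R$, then for every $D>0$ there are finitely many discs of radius $R$, satisfying Assumptions 1 and 3 and initially at clearance greater than $D$, that no input avoids.*

*(b) If $r_{\max}<a_o/\sqrt{v^2-v_o^2}$, then one obstacle satisfying Assumption 1 can force a collision from a VO-free state.*

*(c) If obstacles may overlap by some positive depth, however small, then for every $r_{\max}$ two discs satisfying Assumption 1 can force a collision from a state that is VO-free for both.*

*(d) If a composable pairwise safe-set rule exists, then $r_{\max}\ge3a_o/\sqrt{v^2-v_o^2}$.*

*Proof.* Write $\mathbf p=[x,y]^\top$ and $\rho=v/r_{\max}$. We use that $|\ddot y|\le r_{\max}\sqrt{v^2-\dot y^2}$.

**(a)** Here $\rho>R$. Let $\Lambda$ be the hexagonal lattice with spacing $2R$. We first show that every vehicle path of length $\pi\rho$ comes closer than $R$ to $\Lambda$.

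Suppose that one does not. The complement of the open discs of radius $R$ about $\Lambda$ consists of curvilinear triangles of diameter $R$, joined at the contact points of the discs. The first half of the path advances at least $\rho>R$ in its initial direction. It must therefore pass a contact point, tangentially to both discs.

Place this point at the origin, with $\psi=0$. There is then a lattice point at $(\sqrt3R,0)$. Since $|d(\sin\psi)/dx|\le1/\rho$, the path reaches $x=\sqrt3R/2$ within a further length $\pi\rho/2$, at a point with

$$
|y|\le\rho-\sqrt{\rho^2-3R^2/4}<R/2 .
$$

This point is closer than $R$ to $(\sqrt3R,0)$, a contradiction. By periodicity and the Arzelà–Ascoli theorem, there is $\epsilon>0$ such that every path of length $\pi\rho$ comes within $R-2\epsilon$ of every translate of $\Lambda$.

Now start the vehicle at the origin. For small $\delta>0$, let $\Lambda'$ be a translate of $(1+\delta)\Lambda$ that omits the origin. For each $\mathbf q\in\Lambda'$ with $\|\mathbf q\|\le2L$, center a disc at

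$$
\mathbf q+\zeta(t)\,\mathbf q/\|\mathbf q\| ,
$$

where $\zeta$ decreases smoothly from $D+R$ to $0$ and then stays at $0$. The initial clearances exceed $D$, and Assumption 1 holds if $\zeta$ varies slowly. Assumption 3 holds because $(\mathbf q-\mathbf q')^\top(\mathbf q/\|\mathbf q\|-\mathbf q'/\|\mathbf q'\|)\ge0$, so the displacement does not reduce distances.

Let $t$ be the first time at which $\|\mathbf p\|=L$ or $\zeta=0$. For large $L$ and slow $\zeta$, the displacements of all discs near $\mathbf p(t)$ stay close to one common vector during $[t,t+\pi\rho/v]$. This vector is $\zeta(t)\mathbf p(t)/L$ in the first case and $\mathbf 0$ in the second. For small $\delta$, some fixed translate of $\Lambda$ thus has all its points within $\pi\rho+R$ of $\mathbf p(t)$ staying within $\epsilon$ of disc centers. The vehicle therefore enters a disc.

**(b)** Choose $0<z<v_o$ with $r_{\max}\sqrt{v^2-z^2}<a_o$. Let $\mathcal C_1$ be a long horizontal segment, and let the obstacle move vertically with its upper side at height $y_1$. Start the vehicle at the middle of that side, with $\dot y=\dot y_1=z$. This state is VO-free. If $\ddot y_1=a_o$ for a short time, then $\ddot y<\ddot y_1$ under every input, and the vehicle enters the obstacle.

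**(c)** Place two discs of radius $R$ at rest at $(0,\pm(R+\delta))$. Start the vehicle at $(-\ell,0)$ with $\psi=0$, where $0<\ell<\min\{R,\rho\}/2$. This state is VO-free for both discs. Under every input, the vehicle crosses $x=0$ after traveling a distance between $\ell$ and $2\ell$, and hence with $|y|<R$. For small $\delta$, each disc can move $2\delta$ toward the origin and stop within time $\ell/v$. The discs then overlap by only $2\delta$, and their interiors cover $\{0\}\times(-R,R)$.

**(d)** Suppose that $r_{\max}<3a_o/\sqrt{v^2-v_o^2}$. Choose $M\in(a_o,3a_o)$ and an open interval $Z\subset(0,v_o)$ such that $|\ddot y|\le M$ whenever $\dot y\in Z$. We use vertically moving obstacles with long horizontal sides. All maneuvers below last a time $O(\epsilon)$, after which the obstacles keep their velocities. For small $\epsilon$, the vertical velocities stay in $Z$ during these maneuvers.

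Let a *ceiling* have its lower side at height $y_2$, with $\ddot y_2=-a_o$. Put $g=y_2-y$ and $u=-\dot g$. At time $0$, take $g=\epsilon^2$, $u=0$ and $\dot y$ at the midpoint of $Z$. This state is VO-free.

Let $\mathcal T$ be the set of $t\in[0,\epsilon/\sqrt{a_o}]$ at which the vehicle can reach a state in the ceiling's safe set with $g\le\epsilon^2$ and $u\ge2a_ot$. This set contains $0$. It is compact, because the safe set is closed and the system is affine in an input ranging over a compact interval. Let $t^*=\max\mathcal T$, and consider a corresponding state.

From this state the vehicle can avoid the ceiling alone. Since $\dot u\ge a_o-M$, this requires $u^2\le2(M-a_o)g$. Also $g>0$, because either $t^*=0$ or $u>0$. Hence

$$
u^2<4a_og,\tag{12}
$$

which implies $t^*<\epsilon/\sqrt{a_o}$.

Now begin a two-obstacle encounter from this state. Add a *floor* whose upper side has $y_1=y$ and $\dot y_1=\dot y$ at $t^*$. The state is VO-free for the floor. Let both obstacles accelerate toward each other at rate $a_o$ for a short time, and then brake at rate $a_o$ until their velocities agree. By (12), they remain disjoint if that time is short enough.

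By composability, some input keeps the state in both safe sets. Then $y-y_1\ge0$, with equality at $t^*$. By the mean value theorem, $\dot y\ge\dot y_1$ at times $t>t^*$ arbitrarily close to $t^*$. At such a time,

$$
u(t)\ge\dot y_1-\dot y_2=u(t^*)+2a_o(t-t^*)\ge2a_ot,\qquad g(t)\le y_2-y_1\le\epsilon^2 .
$$

So $t\in\mathcal T$, contradicting the maximality of $t^*$. ∎

**Corollary 1.** *In the setting of Theorem 2, let $\bar r$ be the smallest $r_{\max}$ satisfying (6). Suppose that, for some $D>0$, a controller ensures safety under Assumptions 1 and 3 from every state at which each obstacle is VO-free or at clearance greater than $D$. Then $r_{\max}\ge\bar r/7$.*

*Proof.* By parts (a) and (b), $r_{\max}\ge r_*:=\max\{v/R,\ a_o/\sqrt{v^2-v_o^2}\}$. Moreover,

$$
\bar r/r_*\le(1+\mu)^2+3\sqrt{1-\mu^2}/\sigma .
$$

The right-hand side is at most $4+3$ for $\mu\ge3/5$, and at most $2.56+3.75$ otherwise. ∎

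At constant speed, condition (6) is asymptotically exact in two regimes. As $v_o,a_o\to0$, we have $\bar r\to v/R$, which part (a) shows to be necessary for every controller. For $v_o\ge3v/5$ and $R\to\infty$, we have $\bar r\to3a_o/\sqrt{v^2-v_o^2}$, which part (d) shows to be necessary for every composable pairwise rule.

## VI. Conclusions and Future Work

We extended the invariance guarantee of [1] from one obstacle to any finite number of disjoint, translating convex obstacles that are slower than the vehicle and have bounded accelerations. Under an explicit turning-rate condition, two obstacles that were critical together could not remain disjoint, so the individual avoidance maneuvers never conflict. At constant vehicle speed, the condition is optimal within a factor of 7.

The exact threshold between the two asymptotic regimes remains open, as do extensions to rotating obstacles and guarantees of progress toward a target.

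## References

[1] A. Haraldsen, M. S. Wiig, A. D. Ames, and K. Y. Pettersen, "Safety-critical control of nonholonomic vehicles in dynamic environments using velocity obstacles," *Proc. American Control Conf.*, 2024; arXiv:2310.00713.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, 2017.

[3] P. Fiorini and Z. Shiller, "Motion planning in dynamic environments using velocity obstacles," *Int. J. Robotics Research*, vol. 17, no. 7, 1998.

[4] A. Haraldsen, M. S. Wiig, and K. Y. Pettersen, "Vehicle safety of the velocity obstacle algorithm," *Proc. IEEE Conf. Decision and Control*, 2020.

[5] A. Haraldsen, M. S. Wiig, and K. Y. Pettersen, "A theoretical analysis of the velocity obstacle method for nonholonomic vehicles and underactuated surface vessels," *IEEE Trans. Control Systems Technology*, 2024.

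[6] J. Huang, J. Zeng, X. Chi, K. Sreenath, Z. Liu, and H. Su, "Dynamic collision avoidance using velocity obstacle-based control barrier functions," *IEEE Trans. Control Systems Technology*, vol. 33, no. 5, 2025.

[7] H. K. Park, T. Kim, and D. Panagou, "Beyond collision cones: Dynamic obstacle avoidance for nonholonomic robots via dynamic parabolic control barrier functions," arXiv:2510.01402.

[8] C. K. Sah, B. Banday, and J. Keshavan, "Adversarially robust geometric safety certificates for nonholonomic robots against maneuvering obstacles," arXiv:2609.37126.

[9] A. Kashiri and Y. Yazıcıoğlu, "SC3BF: Shifted collision cone control barrier function for dynamic obstacle avoidance," arXiv:2610.08332.

[10] J. Breeden and D. Panagou, "Compositions of multiple control barrier functions under input constraints," *Proc. American Control Conf.*, 2023.

[11] X. Tan and D. V. Dimarogonas, "Compatibility checking of multiple control barrier functions for input constrained systems," arXiv:2209.02284.

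[12] A. Wu and J. P. How, "Guaranteed infinite horizon avoidance of unpredictable, dynamically constrained obstacles," *Autonomous Robots*, vol. 32, 2012.

[13] A. S. Matveev, M. C. Hoy, and A. V. Savkin, "Reactive kinematic navigation among moving and deforming obstacles with global proofs," arXiv:1403.4929.

[14] C. Wang, A. S. Matveev, and A. V. Savkin, "Proofs of the technical results justifying an algorithm for collision avoidance in dynamic environments with moving and deforming obstacles," arXiv:1304.7665.

[15] E. Squires et al., "Composition of safety constraints for fixed-wing collision avoidance amidst limited communications," arXiv:1906.03771.

[16] C. Lee, "Multimodal trajectory planning for surface vehicles using turning circle-based control barrier functions," arXiv:2608.19537.

[17] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, "A time-dependent Hamilton–Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Automatic Control*, vol. 50, no. 7, 2005.

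[18] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, vol. 13, no. 2, 1963.
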